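# Blind inference of centrality rankings without white inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind centrality inference ranks the nodes of a hidden graph from the outputs of an unknown graph filter. Existing guarantees need an input that is white, known or specially structured, or else a strongly low-pass filter. We show that on sparse random graphs it suffices for the input to be exogenous.

The graph has $n$ nodes, independent edges and expected degrees of order $d\ge\log^{10}n$, and comes from a class that includes Erdős–Rényi graphs and block models. The filter has bounded order, bounded normalized coefficients, and nondegenerate constant and linear terms. The $N$ inputs are independent and sub-Gaussian. Their unknown covariance is arbitrary, subject to bounded norm, variances bounded below, and independence from the edges.

If $\min(n,N)\ge d^4\log^{40}n$, an exhaustive-search estimator misclassifies at most $2d^4\log^{40}n$ node pairs. When this number is $o(n)$, it ranks the nodes of an Erdős–Rényi graph with Spearman correlation tending to one. The exponent four is optimal. For truncated heat kernels on such graphs, if $\min(n,N)=o(d^4)$ and $d=o(n)$, every method is reduced to chance by some Gaussian input with covariance $I+o(1)$. Thus, over this filter class and up to logarithms, ranking takes $d^4$ signals, and above degree $n^{1/4}$ no number of signals suffices.

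## 1. Introduction

When the edges of a network cannot be observed, one may still hope to find its important nodes from data recorded at the nodes. Roddenberry and Segarra [1] model such data as $\mathbf y=H\mathbf w$, where $H$ is an unknown polynomial in the adjacency matrix and $\mathbf w$ is white noise. The output covariance is then $H^2$. For nonnegative filter coefficients, its leading eigenvector is the eigenvector centrality. They leave two directions open: relaxing whiteness, and treating Katz and PageRank centralities.

Whiteness is a strong requirement. Readers of the same newspaper start with correlated opinions whether or not they know one another. If the input has covariance $\Sigma$, the output has covariance $C=H\Sigma H$, and for unknown $\Sigma$ the problem looks hopeless. Any other graph with an invertible filter $H'$ fits $C$ exactly, with $\Sigma'=H'^{-1}CH'^{-1}$. The input may even be the result of a diffusion on a second network. We ask: *can the nodes be ranked when the input correlations are arbitrary, provided that they were fixed without regard to which edges are present?*

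For sparse graphs they can. The input can imitate the correlation across an edge, and for some filters also the correlation along two steps. It cannot imitate the correlations along three steps, because these reveal which network acted last. They have size $d^{-3}$, and each edge lies on about $d^2$ such paths. Sampling adds noise of size $N^{-1/2}$ to each entry, and the unknown covariance can add noise of size $n^{-1/2}$. This suggests the condition $\min(n,N)\gg d^4$, which we prove to be the right one.

**Related work.** The guarantees of [1] and its journal version [2] are for white inputs. He and Wai [3, 4] analyze principal components under colored inputs, with good accuracy for strongly low-pass filters. Their remedies for other filters use observed latent factors or sparse low-rank excitations. Shafipour et al. [5] study the equation $C=H\Sigma H$, but require the inputs, their covariances, or sparsity. Santos et al. [6] allow unknown colored noise. They use time-lagged covariances, and assume nearly constant noise correlations or access to interventions. Separating influence from correlated shocks is also a classical difficulty in econometrics [7]. We know of no earlier recovery guarantee from independent snapshots under an unstructured unknown input covariance.

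Several ideas below have precedents. Independence between an input covariance and a linear map was used for causal discovery in [8]. Our typicality estimator, and the adversary who imitates the hidden graph, follow the pattern of arbitrarily varying channels [9]. Lemma 1 is a decoupling argument in the spirit of [10]. The subsampling in Section 4.1 is a form of Maurey's empirical method [11]. The Gaussian determinant identity in Section 5 is standard in covariance lower bounds [12].

**Contributions.** First, we prove that a sparse random graph can be recovered almost exactly under any exogenous input covariance of bounded norm with variances bounded below, without knowing the filter (Theorem 1). Second, we deduce guarantees for eigenvector, Katz and PageRank centralities (Corollary 1). Third, we prove a converse on Erdős–Rényi graphs that matches, up to logarithms and in the worst case over filters, both the sample size and the largest admissible degree (Theorem 2). These results concern statistical possibility: our estimator is not computationally efficient.

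## 2. Notation and background

**Graphs and centralities.** We identify a simple undirected graph on $[n]$ with its adjacency matrix $A$ and with its edge set. We write $x\sim i$ for adjacency and $\mathcal D$ for the degree matrix. The eigenvector centrality $\mathbf u$ is the nonnegative unit leading eigenvector of $A$. The Katz vector is $(I-\alpha A)^{-1}\mathbf 1$, and the PageRank vector is $\frac{1-\alpha}{n}(I-\alpha A\mathcal D^{-1})^{-1}\mathbf 1$.

Rankings are permutations, with rank one for the most central node and ties broken arbitrarily. The Spearman correlation of rankings $r,\hat r$ is
$$1-\frac{6}{n^3-n}\sum_i(r_i-\hat r_i)^2 .$$

**Norms and concentration.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $\ell=\log n$. The symbols $\lesssim,O,\Omega,o$ are uniform given the constants $L,T$ introduced below. Besides the Chernoff and Bernstein inequalities, we use two facts.

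- If a graph has independent edges with probabilities at most $d'/n$, where $d'\ge\ell$, then for each fixed $r$ we have $\|A-\mathbb EA\|=O(\sqrt{d'})$ with probability at least $1-n^{-r}$ [13, Theorem 5.2].
- If $\mathbf z$ has independent centered coordinates with unit variance and bounded sub-Gaussian norm, then $|\mathbf z^\top F\mathbf z-\operatorname{tr}F|\lesssim\|F\|_F\sqrt t+\|F\|t$ with probability at least $1-2e^{-t}$. This is the Hanson–Wright inequality [14].

## 3. Blind centrality inference with exogenous inputs

Fix $L\ge2$ and $T\ge3$, and let $d=d(n)$ be a nominal degree. We observe
$$\mathbf y_t=H\Sigma^{1/2}\mathbf z_t\quad(t=1,\dots,N),\qquad H=h(X)=\sum_{k=0}^T\gamma_kX^k,\qquad X=A/d, \tag{1}$$
under the following assumptions.

**(A1)** The edges are independent with probabilities $p_{ij}$. The symmetric matrix $P=(p_{ij})$, whose diagonal is unused, has entries in $[0,Ld/n]$. It satisfies $\sum_{j\ne i}p_{ij}\ge d/L$ and $\|P\|_*\le Ld$.

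**(A2)** We have $\gamma_0=1$, $\gamma_1\ge1/L$ and $|\gamma_k|\le L$. The coefficients may depend on $A$.

**(A3)** The covariance $\Sigma$ is deterministic, with $\|\Sigma\|\le L$ and $D_i:=\Sigma_{ii}\ge1/L$. All coordinates of the $\mathbf z_t$ are independent of each other and of $(A,h)$. They are centered, with unit variance and sub-Gaussian norm at most $L$.

After enlarging $L$, the nuclear norm bound holds whenever $P$ has bounded rank or is positive semidefinite. A random $\Sigma$ independent of the edges is covered by conditioning. Note that $\Sigma$ may depend on $P$, so the traits that make two agents likely to connect may also correlate their inputs.

**Problem 1.** *Given $d,L,T$ and the signals (1), estimate the centrality ranking of $A$ without knowing $P$, $h$ or $\Sigma$.*

Our estimator searches for a graph that looks independent of the input covariance it requires. We now make this precise. Put
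$$\tau=\frac1{d\,\ell^{10}},\qquad s_0=d^4\ell^{40}.$$

**Monomials.** A *monomial* is one of the words $X^r$ or $X^r\Sigma X^{r'}$, with $0\le r,r'\le T$. Let $m_{xy}=\sum_M|M_{xy}|$, summed over monomials. A superscript, as in $M^{xi}$ or $m^{xi}_{xy}$, means that the edge $xi$ has been deleted from $A$.

A graph is *tame* if its degrees are at most $2Ld$ and its adjacency matrix is within $O(\sqrt d)$, in operator norm, of a matrix with entries in $[0,Ld/n]$.

**Paths.** An *arc set* is a set of ordered pairs of distinct nodes whose 0–1 matrix has row and column sums at most $2Ld$. An undirected edge counts as two arcs. An arc set is *$s$-small* if it has at most $s$ arcs. It is *$s$-simple* if it differs from $0$ or from $A$ in at most $s$ entries.

A *path* of $(E_1,E_2,E_3)$ is a tuple $(x,i,j,y)$ with $(x,i)\in E_1$, $(i,j)\in E_2$, $(j,y)\in E_3$ and $x\ne j$. Its *head* is $(x,i,j)$ and its *tail* is $(i,j,y)$. Write $Y_j=\{y:(j,y)\in E_3\}$. A head with $x\sim i$ is *good* if
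$$m^{xi}_{xy}\le\tau\ \text{ for all }y\in Y_j,\qquad\Big|\sum_{y\in Y_j}M^{xi}_{xy}\Big|\le\tau\ \text{ for all monomials }M,$$
and *bad* otherwise.

An *$s$-test* is a triple $(E_1,E_2,E_3)$ of $s$-simple arc sets such that $E_1\subseteq A$, one of $E_2,E_3$ is $s$-small, and $\|E_2E_3\|_F^2\le sd$.

**Definition 1.** A triple $(A,h,\Sigma)$ is an *explanation* of a matrix $\widehat C$ if $h$ and the covariance $\Sigma$ obey the bounds in (A2) and (A3), and the following hold for all $s\ge s_0$.

- **(P0)** $A$ is tame, its degrees are at least $d/(2L)$, and any two nodes have at most four common neighbors.
- **(P1)** For all $i,y$, we have $\sum_{x\sim i}\min(\tau,m^{xi}_{xy})\lesssim\tau\ell$.
- **(P2)** Let $B(v)=\{v':|\Sigma_{vv'}|\ge\ell^{-3}\}$. Call an edge $xi$ *regular* if $m^{xi}_{vv'}\le\tau$ for all $v\in B(x)$ and $v'\in B(i)$. There are $O(d^3\ell^{32})$ irregular edges.
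- **(P3)** Every $s$-test has $O(s\ell)$ bad heads. For each monomial $M$, the sum of $M^{xi}_{xy}$ over its paths with good heads is $O(\tau s\ell^2)$.
- **(P4)** Let $U$ be $(s/\ell^2)$-small, with row supports $U_i$ and $\|UU^\top\|_F^2\le sd$. Then all but $O(s/\ell)$ edges $ij$ have two properties. First, $m^{ij}_{xy}\le\tau$ for $x\in U_i\cup\{i\}$ and $y\in U_j\cup\{j\}$. Second, in the $U_i\times U_j$ block of every $M^{ij}$, all row sums, all column sums and the total sum lie in $[-\tau,\tau]$.
- **(P5)** With $C=H\Sigma H$, all entries of $\widehat C-C$ are $O(\tau/d)$. Moreover, $|\langle\widehat C-C,E_1E_2E_3\rangle|\lesssim\tau s$ whenever the $E_k$ are $s$-simple and $\|E_1E_2E_3\|_F^2\le sd^2$.

The implied constants here and in the definition of tameness are fixed once, as functions of $L$ and $T$, large enough for Section 4.1.

**Algorithm 1 (Blind ranking with exogenous inputs).**

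1. Compute $\widehat C=\frac1N\sum_t\mathbf y_t\mathbf y_t^\top$.
2. Let $\widehat A$ be the first graph, in a fixed order, that belongs to some explanation of $\widehat C$. Take the empty graph if there is none.
3. Output the centrality ranking of $\widehat A$.

For each graph the conditions are semialgebraic in $(h,\Sigma,\widehat C)$, so the estimator is measurable.

## 4. Finite rate analysis

**Theorem 1.** *Assume (A1)–(A3), $d\ge\log^{10}n$ and $\min(n,N)\ge d^4\log^{40}n$. With probability $1-o(1)$, uniformly in $P$, $h$ and $\Sigma$, the graphs $\widehat A$ and $A$ differ in at most $2d^4\log^{40}n$ node pairs.*

The graph has order $nd$ edges, while the number of errors is at most $2n$. If $s_0=o(n)$, almost every neighborhood is recovered exactly.

Section 4.1 shows that the true triple is an explanation with high probability. Sections 4.2 and 4.3 show, deterministically, that any two explanations have nearly the same graph. Together these prove the theorem. We often use
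$$\frac{d^2}{n\tau^2}\le\ell^{-20}.$$

### 4.1. The true model is an explanation

In a tame graph every monomial has norm $O(1)$. Splitting the adjacency matrix as in the definition of tameness gives, for every matrix $G$,
$$\|XG\|_F\lesssim d^{-1/2}\|G\|_F+\|G\|. \tag{2}$$

The main difficulty is that $M^{xi}$ depends on all the other edges, while we need bounds that hold for exponentially many tests. The next lemma handles this.

A *probe* consists of a node set $W$, an integer weight $k\ge1$, and a seminorm $\varphi_{xi}$ of the tuple of monomials for each ordered pair of distinct nodes outside $W$. The seminorms may depend on the edges of $A$ that meet $W$. We write $\varphi_{xi}(A_0)$ for the value on the monomials of a graph $A_0$.

**Lemma 1.** *Fix a family with $n^{O(k)}$ probes of each weight $k$. With high probability, all of them satisfy, for $q=1,2$,*
$$\sum_{x\sim i;\ x,i\notin W}\min\{1,\varphi_{xi}(A-xi)\}^q\ \lesssim\ k\ell+\frac dn\max_{A_0\text{ tame}}\sum_{x,i\notin W}\varphi_{xi}(A_0)^q .$$

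*Proof.* Color the node pairs independently and uniformly with $R=2T+1$ colors. For $J\subseteq[R]$, let $A_J$ consist of the edges that meet $W$ or have a color in $J$. Monomials have degree less than $R$ in the edges, so
$$\sum_{J\subseteq[R]}(-1)^{|J|}M(A_J-xi)=0 .$$
Hence some $J\ne[R]$ has $\varphi_{xi}(A_J-xi)\ge2^{-R}\varphi_{xi}(A-xi)$. This $J$ can be chosen without seeing the color of $xi$. With probability at least $1/R$ that color lies outside $J$, and then $A_J-xi=A_J$. The left side of the lemma is therefore at most $R\,\mathbb E_{\rm colors}\sum_{J\ne[R]}Z_J$, where
$$Z_J=\sum_{(x,i)\in A\setminus A_J}\min\{1,2^R\varphi_{xi}(A_J)\}^q .$$

Given the colors and $A_J$, this is a sum of independent variables in $[0,2]$. It exceeds twice its conditional mean by more than $t$ with probability at most $e^{-t/2}$. Take $t$ to be a large multiple of $k\ell$ and apply a union bound over probes. If $A_J$ is tame, the conditional mean has the required size.

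Each $A_J$ equals $A$ minus a principal submatrix of one of $2^R$ color subgraphs. So Chernoff's bound and [13] make all the $A_J$ tame, simultaneously for all $W$. The total failure probability is $O(n^{-4})$. By Markov's inequality, with high probability over $A$ the failing colorings have probability at most $n^{-3}$. They contribute $o(1)$, since $Z_J\le n^2$. ∎

**Properties other than (P3).** Property (P0) follows from Chernoff's bound and [13], together with the bound $n^2(L^2d^2/n)^5=o(1)$ on the probability of five common neighbors.

For (P1), use Lemma 1 with $W=\emptyset$, $q=1$, and one probe for each $(i,y)$. Take $\varphi_{xi}=m_{xy}/\tau$ for this $i$, and zero for other pairs. The last term in the lemma is $O(d/(\tau\sqrt n))=O(1)$.

For (P2), note that $v\in B(v)$ and $|B(v)|\lesssim\ell^6$. Let $\tau\varphi_{xi}$ be the maximum of $m_{vv'}$ over $B(x)\times B(i)$. Then $\sum\varphi_{xi}^2\lesssim n\ell^{12}/\tau^2$, and the case $q=2$ gives the claim.

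For (P4), give $U$ the weight $|U|+1$. Let $\tau\varphi_{ij}$ be the largest absolute value among the quantities to be bounded, and let $c_x\le2Ld$ be the column sums of $U$. The three kinds of quantities satisfy
$$\sum_{x,y}(1+c_x)(1+c_y)m_{xy}^2\lesssim n+sd,\qquad\sum_{x,j}c_x(MU^\top)_{xj}^2\lesssim sd,\qquad\|UMU^\top\|_F^2\le\|M\|^2\|UU^\top\|_F^2\lesssim sd.$$
So the number of failing edges is $O\big(s/\ell+d(n+sd)/(n\tau^2)\big)=O(s/\ell)$.

For (P5), condition on $(A,h)$ and apply the Hanson–Wright inequality. The entries of $\widehat C-C$ are $O(\sqrt{\ell/N})=O(\tau/d)$. For each integer $s$ there are $n^{O(s)}$ triples, and $\|E_1E_2E_3\|\lesssim d^3$. A union bound gives deviations $O(sd\sqrt{\ell/N}+d^3s\ell/N)=O(\tau s)$.

**Property (P3).** We consider all heads with $x\sim i$ and $(i,j)\in E_2$. Put $V_j=\{i:(i,j)\in E_2\}$. Let $W_*$ be the set of $j$ for which $V_j$ and $Y_j$ are both nonempty, so $|W_*|\le s$.

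Describe each of $V_j,Y_j$ by its difference from the empty set or from the neighborhood of $j$, whichever is shorter. Let $k_j$ be one plus the total length of the two descriptions. Then $\sum_{j\in W_*}k_j\le3s$. For $W\subseteq W_*$, define
$$k(W)=\sum_{j\in W}k_j,\qquad G_W=\sum_{j\in W}\mathbf 1_{V_j}\mathbf 1_{Y_j}^\top,\qquad\rho(W)=k(W)\ell+\|G_W\|_F^2/d .$$
The descriptions use only edges meeting $W$, and $n^{O(k)}$ of them have $k(W)=k$. They can therefore index probes. Also $G_{W_*}=E_2E_3$, $\|G_W\|\lesssim d^2$, and $\sum_{j\in W}|V_j||Y_j|\le\|G_W\|_F^2\le sd$.

*Step 1: bad heads.* Let $\tau\varphi_{xi}/2$ be the maximum of $|(MG_W^\top)_{xi}|$, $|(M\mathbf 1_{Y_j})_x|$ and $m_{xy}$. The maximum runs over monomials $M$, nodes $j\in W$ with $i\in V_j$, and $y\in Y_j$. In a tame graph, $\sum\varphi_{xi}^2\lesssim\|G_W\|_F^2/\tau^2$. Lemma 1 gives
$$\#\{(x,i)\in A:\ x,i\notin W,\ \varphi_{xi}(A-xi)>1\}\lesssim\rho(W). \tag{3}$$
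Summing over the singletons $W=\{j\}$ shows that there are $O(s\ell)$ bad heads.

*Step 2: large contributions.* Fix $M$. For $x\sim i$, let $\xi_{xi}(W)$ be the sum of $(M^{xi}\mathbf 1_{Y_j})_x$ over the good heads $(x,i,j)$ with $j\in W$. Each term is at most $\tau$ in absolute value. We claim that for every $W_0\subseteq W_*$,
$$\sum_{(x,i)\in A}\big(|\xi_{xi}(W_0)|-2\tau\big)_+\lesssim\tau s\ell^2. \tag{4}$$

For $\lambda\ge2$, form $W$ by keeping each node of $W_0$ independently with probability $1/\lambda$. Then $\mathbb E\rho(W)\lesssim s\ell/\lambda$. Suppose that $|\xi_{xi}(W_0)|\ge\lambda\tau$, and put $\xi=\xi_{xi}(W)$. Then $\mathbb E\xi^2\ge\tau^2$. Its independent summands are bounded by $\tau$, so $\mathbb E\xi^4\le32(\mathbb E\xi^2)^2$. By the Paley–Zygmund inequality, $|\xi|>\tau/2$ with probability $\Omega(1)$.

Independently, $x,i\notin W$ with probability at least $1/4$. When both events occur, $(x,i)$ is counted in (3): either some $j\in W$ gives a bad head, or $\xi=(M^{xi}G_W^\top)_{xi}$. Averaging (3) over $W$ shows that $O(s\ell/\lambda)$ arcs have $|\xi_{xi}(W_0)|\ge\lambda\tau$. Integrating over $2\le\lambda\le2Ld$ proves (4).

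By (4), any $s$ arcs contribute $O(\tau s\ell^2)$ to the sum in (P3). So it remains only to treat $E_1=A$.

*Step 3: monomials containing $X$.* Keep each node of $W_*$ with probability $1/2$. By Jensen's inequality and the independence just noted,
$$\sum_{(x,i)\in A}|\xi_{xi}(W_*)|\le8\,\mathbb E\sum_{(x,i)\in A;\ x,i\notin W}|\xi_{xi}(W)| .$$
By (4) and Step 1, the inner sum is at most
$$O(\tau s\ell^2)+\sum_{(x,i)\in A;\ x,i\notin W}\min\{2\tau,|(M^{xi}G_W^\top)_{xi}|\}.$$
In a tame graph, (2) gives $\|MG_W^\top\|_F\lesssim\sqrt s+d^2\lesssim\sqrt s$. Lemma 1 with $q=1$ therefore bounds the last sum by $O(\tau s\ell+d\sqrt s)=O(\tau s\ell)$.

*Step 4: $M=I$ or $M=\Sigma$.* Now $M$ does not depend on the graph. Clip each value $(M\mathbf 1_{Y_j})_x$ to $[-\tau,\tau]$ and include the bad heads. This changes the sum by $O(\tau s\ell)$.

Fix $j$ and its descriptions, and condition on the edges at $j$. The contribution of $j$ is a sum of independent terms bounded by $2\tau$. Its variance is
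$$O\big(d|V_j||Y_j|/n\big)=O\big(\tau^2|V_j||Y_j|/d\big).$$
By Bernstein's inequality and a union bound over descriptions, it is within $O(\tau\rho(\{j\}))$ of its mean. Removing the clipping from the mean costs the same amount, by the same second moment bound.

The unclipped means add up to $\langle P,MG_{W_*}^\top\rangle$, apart from the terms with $x\in\{i,j\}$, which total $O(sd^2/n)=O(\tau s)$. Finally,
$$|\langle P,MG_{W_*}^\top\rangle|\le\|P\|_*\|M\|\|G_{W_*}\|\lesssim d^3\le\tau s .$$
This proves (P3).

### 4.2. Correlations along short paths

Fix any explanation of $\widehat C$. Write $(a,b,c)=(\gamma_1,\gamma_2,\gamma_3)$ and $\sigma_{ij}=d\,\widehat C_{ij}$.

A monomial containing $X$ begins or ends with $X$, so its entries are $O(d^{-1/2})$. In particular $\Sigma=\widehat C+O(d^{-1/2})$ entrywise, and all explanations have the same $D_i$ up to $o(1)$.

For an edge $xi$, telescoping over the occurrences of $X$ gives
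$$M-M^{xi}=\frac1d\sum_{M=M_1XM_2}M_1^{xi}\,(e_xe_i^\top+e_ie_x^\top)\,M_2 . \tag{5}$$
Define a linear map on words by
$$\partial_x(XM)=M,\qquad\partial_x(\Sigma XM)=D_xM,\qquad\partial_xI=\partial_x\Sigma=0 .$$
Take the $(x,y)$ entry of (5). The factor $(M_1^{xi})_{xx}$ is $O(d^{-1/2})$ unless $M_1\in\{I,\Sigma\}$. The terms containing $(M_2)_{xy}$ are $O(m_{xy}/d)$. Summing over $M$ first gives $m_{xy}\lesssim m^{xi}_{xy}+m_{iy}/d$, and then
$$M_{xy}=M^{xi}_{xy}+\frac1d(\partial_xM)_{iy}+O\big(d^{-3/2}m_{iy}+d^{-1}m^{xi}_{xy}\big). \tag{6}$$

On a regular edge, (6) reads $dM_{xi}=(\partial_xM)_{ii}+o(1)$. Call a non-edge $ij$ *plain* if $\Sigma_{ij}=O(1/d)$ and $M_{ij}=O(1/(d\ell))$ for all other monomials. Then $d\Sigma_{ij}=\sigma_{ij}+o(1)$.

If $v_0\sim v_1$, and $v_1v_2$ is regular or plain, then (6) gives
$$d^2M_{v_0v_2}=d(\partial_{v_0}M)_{v_1v_2}+o(1)+O\big(d^2m^{v_0v_1}_{v_0v_2}\big). \tag{7}$$
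We call $m^{v_0v_1}_{v_0v_2}$ the *defect* of this walk, read from $v_0$. For fixed $v_1,v_2$, property (P1) shows that $O(\ell)$ choices of $v_0$ have defect above $\tau$, and that the other defects sum to $O(\tau\ell)$. So all but $o(d)$ choices have defect $o(d^{-2})$.

Put $H_k=\sum_{r\ge k}\gamma_rX^{r-k}$. Then $\partial_vH_k=H_{k+1}$ and $\partial_v(H_k\Sigma H_l)=H_{k+1}\Sigma H_l+\gamma_kD_vH_{l+1}$. Hence
$$\begin{aligned}
\partial_xC&=H_1\Sigma H+D_xH_1,\\
\partial_i\partial_xC&=H_2\Sigma H+aD_iH_1+D_xH_2,\\
\partial_y\big((\partial_xC)^\top\big)&=H_1\Sigma H_1+(D_x+D_y)H_2 .
\end{aligned} \tag{8}$$

Mark each step of a walk $v_0,\dots,v_k$ by 1 if it is a regular edge and by 0 if it is plain. On a plain pair, only the coefficient of $\Sigma$ in (8) matters. On a regular edge, we apply $\partial$ once more and take a diagonal entry. This yields the following predictions $\pi$ for $d^k\widehat C_{v_0v_k}$, where $\sigma$ is the value on the plain step.

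| Pattern | Prediction $\pi$ |
|---|---|
| 1 | $a(D_{v_0}+D_{v_1})$ |
| 10 | $a\sigma$ |
| 11 | $b(D_{v_0}+D_{v_2})+a^2D_{v_1}$ |
| 101 | $a^2\sigma$ |
| 110 | $b\sigma$ |
| 111 | $c(D_{v_0}+D_{v_3})+ab(D_{v_1}+D_{v_2})$ |

The first row holds up to $o(1)$. By (7) and (P5), so do the next two, for each $v_1,v_2$ and all but $o(d)$ choices of $v_0$. The last three hold on average, as follows.

**Lemma 2.** *Consider an $s$-test with pattern 101, 110 or 111. Suppose that one of $E_2,E_3$ consists of regular edges and the other is $s$-small. Read the defect of each tail from the end lying on the former set, and call the tail bad if its defect exceeds $\tau$. There are $O(s\ell)$ bad tails.*

*Discard the paths through any $O(s\ell)$ heads and tails that include all the bad ones. The set $\mathcal P$ of retained paths satisfies*
$$\sum_{\mathcal P}\big(d^3\widehat C_{xy}-\pi\big)=o(|\mathcal P|)+O(sd^2\ell^{-8}).$$

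*Proof.* Apply (P1) at each arc of the $s$-small set. This bounds the number of bad tails, and shows that the other tails have total defect $O(\tau s\ell)$. Now sum (6), applied to $C$, over $\mathcal P$.

By (P3), the terms $C^{xi}_{xy}$ sum to $O(\tau s\ell^2)$ over paths with good heads. Discarding a further head changes this sum by $O(\tau)$. Discarding a tail changes it by $O(\tau\ell)$, by (P1), because $m^{xi}_{xy}\le\tau$ on these paths. For the same reason, the terms $m^{xi}_{xy}/d$ contribute $O(\tau\ell/d)$ for each of at most $sd$ tails.

By (7) and (8), the two remaining terms of (6) equal $d^{-3}(\pi+o(1))+O(\text{defect}/d)$. Each tail lies on $O(d)$ paths, so the defects contribute $O(\tau s\ell)$.

Finally, (2) gives
$$\|E_1E_2E_3\|_F\le d\|XE_2E_3\|_F\lesssim d\sqrt s. \tag{9}$$
Only $O(sd\ell)$ of the walks counted by $E_1E_2E_3$ lie outside $\mathcal P$. So (P5) replaces $C$ by $\widehat C$ at cost $O(\tau s\ell)$. Multiplying by $d^3$ completes the proof. ∎

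The next lemma makes the table applicable to the edges proposed by a rival explanation.

**Lemma 3.** *If $(A',h',\Sigma')$ is another explanation of $\widehat C$, then all but $O(d^3\ell^{38})$ edges of $A'\setminus A$ are plain for $(A,h,\Sigma)$.*

*Proof.* Let $ij\in A'\setminus A$ be regular for $A'$. Then $C_{ij}=O(1/d)$ and $m_{ij}=O(d^{-1/2})$.

Suppose first that $|\Sigma_{xj}|\le\ell^{-2}$ for every $A$-neighbor $x$ of $i$. Then $m^{xi}_{xj}\lesssim\ell^{-2}$ for these $x$. By (P1), a monomial beginning with $X$ satisfies
$$d|M_{ij}|\lesssim\sum_{x\sim i}m^{xi}_{xj}+m_{ij}\lesssim\tau\ell+\ell\cdot\ell^{-2}+d^{-1/2}\lesssim1/\ell .$$
If the supposition also holds with $i$ and $j$ exchanged, the same bound covers monomials ending with $X$. Then $\Sigma_{ij}=O(1/d)$ as well, and $ij$ is plain.

Otherwise, say $x\sim i$ and $|\Sigma_{xj}|>\ell^{-2}$. Here $x\ne j$, and $\{x,j\}\subseteq B(x)\cap B'(j)$. Suppose that $xi$ is regular for $A$. Apply (6) to row $i$ in both explanations. For $v\in\{x,j\}$ it gives
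$$d\,\widehat C_{iv}=a(\Sigma+D_iI)_{xv}+o(1)=a'(\Sigma+D_iI)_{jv}+o(1).$$
So the $\{x,j\}$ block of $\Sigma+D_iI$ maps $(a,-a')^\top$ to a vector of norm $o(1)$. This is impossible, since the block has eigenvalues at least $1/L$.

Hence $xi$ is irregular and $j\in B(x)$. By (P2), this accounts for $O(d^3\ell^{38})$ pairs. ∎

### 4.3. Two explanations nearly coincide

Take two explanations, and assume without loss of generality that $s:=|A'\setminus A|\ge|A\setminus A'|$. Suppose, for a contradiction, that $s\ge s_0$.

Call an edge of $A\cup A'$ *exceptional* if, for one of the two explanations, it is neither regular nor plain. By (P2) and Lemma 3, there are $o(s/d)$ exceptional edges. Split the others into
$$\mathcal S\subseteq A\cap A',\qquad\mathcal R\subseteq A\setminus A',\qquad\mathcal Q\subseteq A'\setminus A .$$

We first check the Frobenius condition for the tests used below. If $E,E'$ lie in the same graph and one is $O(s)$-small, then $\|EE'\|_F^2\lesssim sd$. Indeed, the off-diagonal entries are at most four and sum to $O(sd)$, while the diagonal entries are $O(d)$ and sum to $O(s)$. If $E,E'$ lie in different graphs and both are $O(s)$-small, the same bound follows from $\|EE'\|_F^2\le\|E^\top E\|_F\|E'E'^\top\|_F$.

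Let $\delta=1/(2000L^3)$. Repeatedly remove any node with fewer than $\delta d$ remaining $\mathcal S$-neighbors. Let $Z$ be the set of removed nodes, and let $\mathcal S_*$ be the remaining part of $\mathcal S$. At most $\delta d|Z|$ edges of $\mathcal S$ meet $Z$. Summing $A$-degrees over $Z$ gives $|Z|d/(2L)\le2\delta d|Z|+3s$, so
$$|Z|\le12Ls/d .$$
Thus $\mathcal S$ and $\mathcal S_*$ are $O(s)$-simple for both graphs.

**Case 1: at least $s/2$ edges of $\mathcal Q$ have an endpoint outside $Z$.** Orient them as $(i,j)$ with $i\notin Z$. Only $o(s)$ of them meet a node with $d/(4L)$ or more exceptional edges. So we can keep a set $Q$ of at least $s/4$ arcs for which $j$ has at least $d/(4L)$ neighbors in $\mathcal S\cup\mathcal R$.

We compare the predictions of the two explanations. An edge of $\mathcal S_*$ gives $a'=a+o(1)$. A two-step walk in $\mathcal S_*$ with small defect in both explanations then gives $b'=b+o(1)$.

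A walk $x,i,j$ with steps in $\mathcal S$ and $\mathcal Q$ has pattern 10 for $A$ and 11 for $A'$. Since $\sigma_{ij}=a(D_i+D_j)+o(1)$, we obtain
$$(a^2-b)D_j=bD_x+o(1) \tag{10}$$
for every arc $(i,j)\in\mathcal Q$ and all but $o(d)$ of the $\mathcal S$-neighbors $x$ of $i$. Such walks exist. Hence both $b$ and $a^2-b$ are bounded below by a positive constant.

A walk $i,j,y$ with steps in $\mathcal Q$ and $\mathcal R$ has pattern 10 for $A'$. Read backwards, it has pattern 10 for $A$. Therefore
$$\sigma_{ij}=\sigma_{jy}+o(1) \tag{11}$$
for all but $o(sd)$ such walks.

We now use three $O(s)$-tests. For each, apply Lemma 2 to both explanations, discarding the heads and tails that are bad for either. Only $o(sd^2)$ paths are discarded, and the predictions are bounded. So the sum of $\pi-\pi'$ over all paths of each test is $o(sd^2)$.

*The test $(\mathcal S_*,Q,\mathcal R)$* has patterns 101 and 110. By (11), all but $o(sd^2)$ paths satisfy
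$$\pi-\pi'=(a^2-b)\sigma_{ij}+o(1),$$
which is bounded below by a positive constant. Hence this test has only $o(sd^2)$ paths.

*The test $(\mathcal S_*,Q,\mathcal S)$* therefore has $\Omega(sd^2)$ paths. Its patterns are 101 and 111. Using (10) at both ends, all but $o(sd^2)$ paths satisfy
$$\pi-\pi'=a(a^2-b)(D_i+D_j)-c'(D_x+D_y)+o(1)=(ab-c')(D_x+D_y)+o(1).$$
Hence $c'=ab+o(1)$.

*The test $(\mathcal S_*,\mathcal S_*,Q)$* has $\Omega(sd^2)$ paths $(v,x,i,j)$, with patterns 110 and 111. Each satisfies
$$\pi-\pi'=ab(D_i+D_j)-c'(D_v+D_j)-ab(D_x+D_i)+o(1)=-ab(D_v+D_x)+o(1).$$
These terms are negative and bounded away from zero, a contradiction.

**Case 2: at least $s/2-o(s)$ edges of $\mathcal Q$ lie inside $Z$.** A node of $Z$ with fewer than $d/(4L)$ neighbors in $\mathcal R$ meets at least $d/(4L)$ edges that are exceptional or in $\mathcal S$. Such nodes meet at most $16L^2(\delta d|Z|+o(s))\le s/8$ edges of $\mathcal Q$. So at least $s/4$ edges of $\mathcal Q$ join nodes of $Z$ with $\mathcal R$-degree at least $d/(4L)$. Orient these edges to form an arc set $Q$.

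For each endpoint $i$, choose a set $U_i$ of $\lceil d/\ell^2\rceil$ of its $\mathcal R$-neighbors. The resulting arc set $U$ is $O(s/\ell^2)$-small. For $A$, the triple $(U^\top,Q,U)$ is an $O(s)$-test with pattern 101.

Delete from $Q$ the $O(s/\ell)$ arcs that fail (P4) for $A'$. Delete also the $O(s/\ell)$ arcs that lie in more than $\ell^2$ heads or tails that are bad for $A$. These deletions do not change whether any remaining head or tail is bad. Now discard the bad heads and tails.

The retained paths through $(i,j)$ form the rectangle $U_i\times U_j$ with at most $\ell^2$ rows and columns removed. Thus $|\mathcal P|=\Omega(sd^2\ell^{-4})$. Since $\sigma_{ij}=a'(D_i+D_j)+o(1)$, Lemma 2 gives
$$\sum_{\mathcal P}d^3\widehat C_{xy}=\Omega(|\mathcal P|). \tag{12}$$

We evaluate the same sum in the second explanation, to which all monomials now refer. There $ij$ is an edge, while $xi$ and $jy$ are plain. By (P4) and (6), $m_{iy},m_{jx}=O(\tau)$. By (5), $M^{ij}_{xi}=M_{xi}+o(1/d)$. Identity (5) also writes $d(C'-C'^{\,ij})_{xy}$ as a bounded combination of the products
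$$(M_1^{ij})_{xi}(M_2)_{jy}\qquad\text{and}\qquad(M_1^{ij})_{xj}(M_2)_{iy}.$$
The first is $o(d^{-2})$, because both pairs are plain and $M_1,M_2$ cannot both be $\Sigma'$. The second is $O(\tau^2)=o(d^{-2})$.

By (P4) and inclusion–exclusion, $C'^{\,ij}$ sums to $O(\tau\ell^4)$ over each retained rectangle. By (9) and (P5), replacing $C'$ by $\widehat C$ costs $O(\tau s\ell)$. Altogether,
$$\sum_{\mathcal P}d^3\widehat C_{xy}=o(|\mathcal P|)+O(sd^2\ell^{-6})=o(|\mathcal P|),$$
which contradicts (12).

Hence $s<s_0$, and Theorem 1 follows. ∎

### 4.4. Centralities and Erdős–Rényi graphs

**Corollary 1.** *Under the hypotheses of Theorem 1, put $\varepsilon=\sqrt{s_0/(nd)}$.*

1. *With high probability, the Katz vector of $\widehat A$, for $0<\alpha\le1/(4Ld)$, and its PageRank vector, for fixed $\alpha\in(0,1)$, have relative $\ell_2$ error $O(\varepsilon)$.*
2. *The same holds for eigenvector centrality whenever $\lambda_1(A)-\lambda_2(A)=\Omega(d)$ and $\|\mathbf u\|_\infty=O(n^{-1/2})$.*
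3. *If $A\sim G(n,d/n)$ and $s_0=o(n)$, the Spearman correlation between the estimated and true eigenvector centrality rankings tends to one in probability.*

*Proof.* Let $\Delta=\widehat A-A$. Both graphs satisfy (P0), so $\|\Delta\mathbf v\|_2\lesssim\sqrt{s_0d}\,\|\mathbf v\|_\infty$ for every $\mathbf v$.

The Katz vector has entries in $[1,2]$, and its resolvent has norm at most two. The resolvent identity gives the first claim. For PageRank, all degrees are comparable. So the vector $\mathbf v$ has entries $O(1/n)$ and its resolvent has norm $O(1)$. Moreover,
$$(\widehat A\widehat{\mathcal D}^{-1}-A\mathcal D^{-1})\mathbf v=\Delta\mathcal D^{-1}\mathbf v+\widehat A(\widehat{\mathcal D}^{-1}-\mathcal D^{-1})\mathbf v$$
has norm $O(\varepsilon/\sqrt n)$, while $\|\mathbf v\|_2\ge1/\sqrt n$. This proves part 1.

A subgraph of a tame graph with at most $n$ edges has norm $O(d^{3/4})$. Indeed, it has at most $2n/\sqrt d$ nodes of degree above $\sqrt d$, and they span a block of norm $O(\sqrt d)$. The other blocks have norm $O(d^{3/4})$, by their row and column sums. Thus $\|\Delta\|=o(d)$, and the eigengap persists. Since $(\widehat A-\lambda_1I)\mathbf u=\Delta\mathbf u$, we get $\|\widehat{\mathbf u}-\mathbf u\|_2\lesssim\|\Delta\mathbf u\|_2/d\lesssim\varepsilon$. This proves part 2.

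For part 3, first let $A\sim G(n,d/n)$ with any $\ell^2\le d=o(n)$. Put $\theta_i=(\deg i-d)/\sqrt d$. With high probability $\|A-\frac dn\mathbf 1\mathbf 1^\top\|\lesssim\sqrt d$. This gives the eigengap and $\|\mathbf u-\mathbf 1/\sqrt n\|_2\lesssim d^{-1/2}$. Substituting into $\mathbf u=A\mathbf u/\lambda_1$ shows that $\mathbf u$ is within $O(1/d)$ of a constant vector plus $\theta/\sqrt{nd}$.

Two degrees share only one edge variable, so the empirical law of the $\theta_i$ converges in probability to the standard normal law $\Phi$. Consequently, the ranking $r$ induced by any vector within $o(d^{-1/2})$ of $\mathbf u$ satisfies
$$\frac1n\sum_i\Big|1-\frac{r_i}n-\Phi(\theta_i)\Big|\to0\quad\text{in probability}. \tag{13}$$
For $d\ge\ell^{10}$ we have $\|\mathbf u\|_\infty=O(n^{-1/2})$ with high probability [15]. Since $\varepsilon=o(d^{-1/2})$, (13) applies to both $\mathbf u$ and $\widehat{\mathbf u}$. ∎

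## 5. A matching lower bound

Theorem 1 restricts $n$ and $N$ in the same way. This is unavoidable, because an unknown covariance can itself be a sample covariance.

**Theorem 2.** *Fix a polynomial $h$ with nonnegative coefficients and $\gamma_0=1$. Put $\nu=4$ if $\gamma_2=\gamma_1^2/2$, and $\nu=3$ otherwise. Let $A\sim G(n,d/n)$ with $\log^2n\le d=o(n)$, and suppose that*
$$\min(n,N)=o(d^\nu).$$
*The value $N=\infty$, meaning that $C$ is observed, is allowed. For every ranking procedure, even one that knows $h$ and $d$, there are deterministic covariances with $\|\Sigma-I\|\to0$ such that, under Gaussian inputs, its Spearman correlation with the eigenvector centrality ranking tends to zero in probability.*

The case $\nu=4$ includes every Taylor truncation of the heat kernel $e^{aX}$, $a>0$, of order at least two.

*Proof.* Let $p=d/n$. Choose an integer $K\to\infty$ so slowly that every fixed power of $K$ times $\min(n,N)d^{-\nu}+1/d+p$ tends to zero.

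*Step 1: the input.* Draw $B\sim G(n,Kp)$ independently of $A$, and put
$$Y=(B-Kp\mathbf 1\mathbf 1^\top)/d,\qquad\Psi=h(X)h(Y)^2h(X).$$
If $N\le n$, take $\Sigma=h(Y)^2$ and $N_0=N$. Otherwise, let $\Sigma$ be the sample covariance of $N_0=Kn$ draws from $\mathcal N(0,h(Y)^2)$. Its relative error in operator norm is $O(K^{-1/2})$ with high probability [16].

In both cases $\Sigma$ is independent of $A$, and $\|\Sigma-I\|\to0$ in probability. In both cases the observations can be simulated from $N_0$ draws of $\mathcal N(0,\Psi)$; in the second, $C$ is their sample covariance. It suffices to prove failure given these draws. Averaging then supplies a deterministic $\Sigma$.

Fix a node $i$. Reveal $A+B$, and also every entry of $A$ outside row and column $i$. The remaining unknowns are the bits $\omega_e=A_e$ on the $n_1$ pairs $e$ at $i$ with $(A+B)_e=1$. They are conditionally independent Bernoulli variables with a common mean $q\sim1/K$. Put
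$$v^2=n_1q(1-q),\qquad\zeta=\frac1v\sum_e(\omega_e-q).$$
Then $v^2/d\to1$ in probability. The conditional mean of $\deg i$ has variance $O(d/K+dKp)=o(d)$. Hence $\theta_i-\zeta\to0$ in probability.

*Step 2: moving an edge between the graphs.* With probability $1-O(n^{-3})$, all degrees of $A+B$ are $O(Kd)$, and both $X-\mathbf 1\mathbf 1^\top/n$ and $Y$ have norm $O(\sqrt{K/d})$. Call such a configuration *nice*. At a nice configuration, $\Psi\succeq I/2$.

Let $\omega^e$ be $\omega$ with bit $e$ flipped, and put $t_e=1-2\omega_e$. Let $F_e$ be the adjacency matrix of the single edge $e$. The flip adds $t_eF_e/d$ to $X$ and subtracts it from $Y$. Write $\Delta_e$ for the resulting change in $\Psi$. We claim that, at a nice configuration and for every vector $\mathbf c$,
$$\Big\|\sum_ec_e\Delta_e\Big\|_F^2\le\beta\|\mathbf c\|_2^2,\qquad\beta=K^{O(1)}\Big(d^{-\nu}+\frac1{nd}\Big). \tag{14}$$

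Expand $\Psi$ into words in $X$ and $Y$. The words of length one sum to $2\gamma_1(X+Y)$. If $\nu=4$, those of length two sum to $2\gamma_1^2(X+Y)^2$. A flip preserves $X+Y$, so only words of length at least $\nu-1$ contribute to $\Delta_e$.

Split $\mathbf 1\mathbf 1^\top/n$ off each factor $X$. All resulting factors have absolute column sums $O(K)$. So a word $w$ of length $r$ satisfies
$$\|w\mathbf x\|_2\le K^{O(1)}\big(d^{-r/2}\|\mathbf x\|_2+\|\mathbf x\|_1/\sqrt n\big).$$
After summing over $e$, the terms with one factor $F_e$ have the form $d^{-1}w_1(e_i\mathbf x^\top+\mathbf xe_i^\top)w_2$. Here $\mathbf x$ has the $O(Kd)$ entries $t_ec_e$, and the lengths of $w_1,w_2$ add up to at least $\nu-2$. These terms obey (14).

Each term with two or more factors $F_e/d$ has Frobenius norm at most $K^{O(1)}d^{-(\nu+1)/2}$. This is immediate unless $\nu=4$ and there are exactly two such factors. In that case one of them is adjacent to $X$ or $Y$, whose columns have norm $O(\sqrt{K/d})$. Since $\|\mathbf c\|_1\lesssim\sqrt{Kd}\,\|\mathbf c\|_2$, (14) follows.

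*Step 3: likelihood ratios.* By the choice of $K$, both $\eta:=N_0\beta$ and $Kd\beta$ tend to zero. At a nice $\omega$, let $\Lambda_e$ be the likelihood ratio of the data under $\omega^e$ against $\omega$. Put
$$\widetilde\Delta_e=\Psi^{-1/2}\Delta_e\Psi^{-1/2},\qquad\Gamma_{ef}=\tfrac{N_0}2\operatorname{tr}(\widetilde\Delta_e\widetilde\Delta_f).$$
By (14), $\|\Gamma\|\lesssim\eta$. Gaussian integration gives
$$\mathbb E_\omega[\Lambda_e\Lambda_f]=\det(I-\widetilde\Delta_e\widetilde\Delta_f)^{-N_0/2}=1+\Gamma_{ef}+O(\Gamma_{ef}^2+\eta\beta).$$
Therefore
$$\mathbb E_\omega\Big(\sum_et_e(\Lambda_e-1)\Big)^2\lesssim n_1\eta+n_1\eta^2+n_1^2\eta\beta\lesssim n_1\eta .$$

Let $g$ be any function of the data and the revealed variables with $|g|\le1$. Put $G(\omega)=\mathbb E_\omega g$. At nice configurations, Cauchy–Schwarz gives
$$|G(\omega^e)-G(\omega)|\lesssim\sqrt\eta,\qquad\Big|\sum_et_e\big(G(\omega^e)-G(\omega)\big)\Big|\lesssim\sqrt{n_1\eta}. \tag{15}$$

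*Step 4: from bits to ranks.* The Stein equation $xf(x)-f'(x)=\Phi(x)-\frac12$ has a solution with $f,f',f''$ bounded [17, Lemma 2.4]. Every function $F$ of the bits satisfies
$$\mathbb E[(\omega_e-q)F]=q(1-q)\,\mathbb E\big[t_e(F(\omega^e)-F(\omega))\big].$$
Apply this to $F=Gf(\zeta)$ and sum over $e$. A flip changes $\zeta$ by $t_e/v$, so, conditionally on the revealed variables,
$$\mathbb E[G\zeta f(\zeta)]=\frac v{n_1}\mathbb E\Big[f(\zeta)\sum_et_e\big(G(\omega^e)-G(\omega)\big)\Big]+\frac1{n_1}\sum_e\mathbb E\big[G(\omega^e)f'(\zeta)\big]+O(1/v).$$

Average over the revealed variables on the event $v^2\ge d/2$, which has probability $1-o(1)$. Configurations that are not nice contribute $o(1)$. By (15), the right side is then $\mathbb E[Gf'(\zeta)]+o(1)$. Hence
$$\sup_{|g|\le1}\Big|\mathbb E\big[g\,(\Phi(\theta_i)-\tfrac12)\big]\Big|\to0. \tag{16}$$

Let $\hat r$ be the output ranking, and put $g_i=\frac12-\hat r_i/n$. By (13), the Spearman correlation differs by $o(1)$ in probability from
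$$\frac{12}n\sum_ig_i\big(\Phi(\theta_i)-\tfrac12\big).$$
Expand the square of this sum. For $j\ne i$, the value $\Phi(\theta_j)$ is within $O(d^{-1/2})$ of a function of the variables revealed for $i$. So (16) makes the expectation of every off-diagonal product $o(1)$. The diagonal terms contribute $O(1/n)$. Thus the sum tends to zero in mean square. ∎

## 6. Conclusions and future work

For the random graphs and filters considered here, whiteness can be replaced by exogeneity. On Erdős–Rényi graphs with $\log^{10}n\le d=o(n)$, in the worst case over admissible filters and input covariances, the optimal Spearman correlation passes from zero to one as $\min(n,N)$ crosses $d^4$, up to logarithmic factors. Below degree $n^{1/4}$, any bounded exogenous covariance with nondegenerate variances can be overcome. Above it, a vanishing departure from whiteness can defeat every method, even with unlimited data.

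Three questions remain open. The first is whether a polynomial-time method reaches the threshold. The second concerns an individual nonnegative filter with $\gamma_2\ne\gamma_1^2/2$, for which our results place the critical degree only between $n^{1/4}$ and $n^{1/3}$. The third is the extension to graphs with heavy-tailed degrees, such as the preferential attachment graphs simulated in [1].
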